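\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Shrinkage Proof of the \\ Importance Weighted Hierarchical Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical variational distributions are flexible, but their marginal log density is intractable and has to be bounded from above. Sobolev and Vetrov introduced a multisample bound for this purpose, with a theorem stating that it is valid, decreases with the number of samples, and is exact in the limit. Their proof treats the three claims separately, using a resampling process, two auxiliary densities and the law of large numbers. We obtain all three from one comparison: adding samples lowers the bound at least as much as shrinking the estimate towards the true value, and shrinking never raises it. The proof uses symmetry once, concavity of the logarithm twice, and dominated convergence. It allows vanishing and unbounded weights, and gives the limit under a necessary and sufficient condition.
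\end{abstract}

\section{Introduction}
Variational Inference is only as accurate as its family of approximate posteriors allows. Mixtures $q(z) = \int q(z,\psi)\, d\psi$ form a rich family that is easy to sample from. To use them in the evidence lower bound (ELBO), however, one needs a tractable upper bound on $\log q(z)$.

\citet{agakov2004} gave such a bound using an auxiliary distribution, and \citet{yin2018} proposed an objective using many samples of $\psi$. The main theorem of \citet{sobolev2019} combines the two approaches and is the basis of Importance Weighted Hierarchical Variational Inference (IWHVI).

In this paper we give a short proof of that theorem. We introduce one quantity, the expected logarithm of the estimate after it is shrunk towards $q(z)$, and show that it lies between the bounds for two sample sizes. Shrinking all the way gives validity, shrinking by one sample's worth gives monotonicity, and shrinking almost all the way gives convergence.

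\section{Background} \label{sec:bkg}
Fix $z$ with $0<q(z)<\infty$, so that $q(\psi \mid z)$ is defined. All densities may also be conditioned on an observation $x$, which we omit. Let $\tau(\psi \mid z)$ be a density satisfying the \emph{support condition}: $q(z,\psi)=0$ whenever $\tau(\psi \mid z)=0$. For $K \in \mathbb{N}_0$ the bound of \citet{sobolev2019} is
$$
\mathcal{U}_K = \E_{q(\psi_0 \mid z)} \, \E_{\tau(\psi_{1:K} \mid z)} \log \left( \frac{1}{K+1} \sum_{k=0}^{K} \frac{q(z,\psi_k)}{\tau(\psi_k \mid z)} \right).
$$
Throughout, a plain $\E$ refers to independent samples $\psi_0 \sim q(\psi \mid z)$ and $\psi_1,\psi_2,\ldots \sim \tau(\psi \mid z)$. We divide the estimate by $q(z)$, so that its target becomes $1$:
\begin{equation} \label{eq:notation}
w_k = \frac{q(\psi_k \mid z)}{\tau(\psi_k \mid z)},
\qquad
A_K = \frac{w_0+\dots+w_K}{K+1},
\qquad
G_K = \E \log A_K = \mathcal{U}_K - \log q(z).
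\end{equation}
By the support condition, $0<w_0<\infty$ almost surely and $\E w_k = 1$ for $k \ge 1$. The initial gap is $G_0 = D_{KL}(q(\psi \mid z) \,\|\, \tau(\psi \mid z))$.

\subsection{Insights from the Original Proof}
Sobolev and Vetrov write $G_K$ and $G_K-G_{K+1}$ as KL divergences to two auxiliary densities, $\omega$ and $\nu$. Most of their work goes into two lemmas showing that these are normalized, the first of which constructs $\omega$ by marginalizing a resampling process. For the limit they show $A_K \to 1$ almost surely and then pass to expectations.

Two observations guide our proof. First, all that is needed of $\omega$ is the scalar inequality $\E[1/A_K] \le 1$, which has a one-line proof. Second, almost sure convergence does not settle the limit: the passage to expectations needs a further argument, and can fail (Section~\ref{sec:toy}). We therefore look for a proof of monotonicity that also controls the limit.

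\section{The Upper Bound via Shrinkage}
We prove the theorem in the following form.

\begin{theorem*}[Marginal log density upper bound]
Under the support condition, for every $K \in \mathbb{N}_0$:
\begin{enumerate}
\item $\mathcal{U}_K \ge \log q(z)$;
\item $\mathcal{U}_K \ge \mathcal{U}_{K+1}$;
\item $\lim_{K\to\infty} \mathcal{U}_K = \log q(z)$ if and only if $D_{KL}(q(\psi \mid z) \,\|\, \tau(\psi \mid z)) < \infty$.
\end{enumerate}
\end{theorem*}
\begin{proof}
This is Theorem~\ref{thm:main} in the Appendix.
\end{proof}

The main text of \citet{sobolev2019} leaves its regularity conditions unspecified, and their appendix lists only the support condition. Since finite divergence is necessary for the limit, the statement above covers every case in which their three claims are true.

The proof studies the gap of the estimate after shrinkage towards its target,
$$
g_K(\lambda) = \E \log (\lambda A_K + 1-\lambda), \qquad 0 \le \lambda \le 1,
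$$
and establishes two inequalities:
$$
G_L \le g_K\!\left(\tfrac{K+1}{L+1}\right) \quad (L \ge K),
\qquad\qquad
g_K(\lambda) \le G_K \quad (0 \le \lambda \le 1).
$$
The first replaces the $L-K$ additional weights by their mean. The second follows from $\E[1/A_K] \le 1$. The three claims are then the cases $\lambda=0$; \ $L=K+1$; \ and $K=0$, $L \to \infty$.

\section{Multisample Extensions}
We record two consequences. Neither is used in the proof of the theorem.

\subsection{Multisample Evidence Bound}
Sobolev and Vetrov use $\omega$ again to prove their doubly importance weighted lower bound on $\log p(x)$. The inequality $\E[1/A_K] \le 1$ suffices there too, as we show in Theorem~\ref{thm:diwhvi}.

\subsection{Rate of Convergence}
Let $\chi^2 = \E w_0 - 1$ be the $\chi^2$-divergence of $q(\psi \mid z)$ from $\tau(\psi \mid z)$. The first inequality above, followed by Jensen's inequality in $w_0$, gives
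$$
0 \le \mathcal{U}_K - \log q(z)
\le \E \log\left(1+\frac{w_0-1}{K+1}\right)
\le \log\left(1+\frac{\chi^2}{K+1}\right).
$$
The ELBO involves the average of this gap over $z \sim q(z)$. Since $0 \le G_K \le G_0$, dominated convergence shows that the average tends to zero whenever the average of $G_0$ is finite.

\section{Related Work}
Earlier arguments for this bound and its special cases fall into two groups.

One group works on an extended sample space. The resampling construction of \citet{sobolev2019} follows \citet{domke2018}, and \citet{lawson2019} derive the semi-implicit bound from a similar construction. Our Lemma~\ref{lem:recip} is the normalization of $\omega$, weakened to an inequality and proved directly. The principle that an estimate of the reciprocal $1/q(z)$ yields an upper bound is used by \citet{grosse2015} and \citet{saad2022}.

The other group symmetrizes over the position of the exact sample, as \citet{molchanov2019} do in the semi-implicit case and \citet{brekelmans2022} do in general. This expresses $G_K$ as the mean of $A_K \log A_K$ with all samples drawn from $\tau$, and the first claim follows by convexity. The shortest complete proof we can assemble from the literature continues from there. For the second claim, it applies the subset averaging argument of \citet{burda2016}, which works for any convex function and which \citet{mattei2022} trace back to Marshall and Proschan. For the third, it returns to $\E \log A_K$ and uses the Jensen bound of \citet[eq.~(9)]{hou2013} from channel resolvability, followed by dominated convergence. That route needs two representations of the gap, two symmetry arguments and a separate convexity argument for each claim. Ours needs one representation, one symmetry argument and two uses of concavity in total, with no averaging over subsets.

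Our individual steps have precedents. For $K=0$, inequality \eqref{eq:add} below is the step of Hou and Kramer, and \citet{oord2018} make the same replacement as an approximation. Sobolev and Vetrov also integrate out one additional weight when they normalize $\nu$. Inequality \eqref{eq:shrink} is the standard argument that the Kuhn--Tucker condition makes a portfolio log-optimal \citep[Chapter~16]{cover2006}, applied to the two assets $A_K$ and $1$. What we add is the observation that these two inequalities meet at $g_K$, and together give the whole theorem.

\section{Toy Example} \label{sec:toy}
The support condition alone does not imply the third claim. Let $z$ and $\psi$ be independent under $q$, with $\psi$ standard Cauchy, and let $\tau(\psi \mid z)$ be standard normal. Both densities of $\psi$ are smooth and positive, but
$$
\log w_0 = \tfrac12 \psi_0^2 - \log(1+\psi_0^2) + \text{const}
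$$
has infinite mean. By Theorem~\ref{thm:main}, $\mathcal{U}_K = +\infty$ for every $K$, although $A_K \to 1$ almost surely.

\section{Conclusion}
We derived validity, monotonicity and convergence of the IWHVI bound from one comparison with a shrunk estimate. The argument needs no auxiliary distributions and no law of large numbers, and it shows that the bound converges to $\log q(z)$ exactly when it is finite.

\appendix
\section{Proofs}

\begin{theorem}[Marginal log density upper bound] \label{thm:main}
Under the support condition, the gaps $G_K = \mathcal{U}_K - \log q(z)$ of \eqref{eq:notation} are well defined in $(-\infty,+\infty]$ and satisfy:
\begin{enumerate}
\item $G_K \ge 0$;
\item $G_K \ge G_{K+1}$;
\item if $G_0<\infty$ then $G_K \to 0$, and otherwise $G_K=\infty$ for all $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:recip} below gives $\E[1/A_K] \le 1$. For $\lambda \in [0,1]$, the number $\log(\lambda A_K+1-\lambda)$ lies between $0$ and $\log A_K$, so it is at least $-1/A_K$. Hence its mean $g_K(\lambda)$ exists in $(-\infty,+\infty]$, and so does $G_K = g_K(1)$.

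Let $L \ge K$ and $\lambda = \frac{K+1}{L+1}$. With $\psi_{0:K}$ fixed, each of $w_{K+1},\dots,w_L$ has mean $1$, so $A_L$ has mean $\lambda A_K+1-\lambda$. Jensen's inequality gives
\begin{equation} \label{eq:add}
G_L \le g_K\!\left(\tfrac{K+1}{L+1}\right).
\end{equation}
For any $\lambda \in [0,1]$, the tangent bound $\log b \le \log a + b/a - 1$ with $a=A_K$ and $b=\lambda A_K+1-\lambda$ gives
\begin{equation} \label{eq:shrink}
g_K(\lambda) \le G_K + (1-\lambda)\bigl(\E[1/A_K]-1\bigr) \le G_K .
\end{equation}
The three claims follow.
\begin{enumerate}
\item By \eqref{eq:shrink}, $0 = g_K(0) \le G_K$.
\item By \eqref{eq:add} and \eqref{eq:shrink}, $G_{K+1} \le g_K\bigl(\frac{K+1}{K+2}\bigr) \le G_K$.
\item By the first claim and \eqref{eq:add}, $0 \le G_L \le g_0\bigl(\frac{1}{L+1}\bigr)$. If $G_0<\infty$, the right side tends to $0$ by dominated convergence, with integrable majorant $|\log w_0|$. If $G_0=\infty$, then $A_K \ge w_0/(K+1)$ gives $G_K=\infty$. \qedhere
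\end{enumerate}
\end{proof}

\begin{lemma} \label{lem:recip}
Under the support condition, $\E[1/A_K] \le 1$.
\end{lemma}

\begin{proof}
Write $\mathbb{E}_\tau$ for the mean when all of $\psi_0,\dots,\psi_K$ are drawn independently from $\tau$, and set $0/0=0$. Since $q(\psi_0 \mid z) = w_0\,\tau(\psi_0 \mid z)$, and by symmetry of the weights under $\mathbb{E}_\tau$,
\[
\E \frac{1}{A_K}
= (K+1)\, \mathbb{E}_\tau \frac{w_0}{w_0+\dots+w_K}
= \mathbb{E}_\tau \frac{w_0+\dots+w_K}{w_0+\dots+w_K}
\le 1. \qedhere
\]
\end{proof}

This completes the proof of the main theorem. We finish with the multisample extension, restoring $x$ in the notation.

\begin{theorem}[Multisample evidence bound; \citealp{sobolev2019}] \label{thm:diwhvi}
Let $p(x) = \int p(x \mid z)\, p(z,\zeta)\, d\zeta\, dz$ be finite, and let $\tau$ satisfy the support condition for each $z$. Draw $(z,\psi_0) \sim q(z,\psi \mid x)$. Given these, draw independently $\psi_1,\dots,\psi_K$ from $\tau(\psi \mid z,x)$ and $\zeta_1,\dots,\zeta_L$ from a density $\rho(\zeta \mid z)$, where $L \ge 1$. Put
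$$
R = \frac{p(x \mid z)\, \frac1L \sum_{l=1}^{L} p(z,\zeta_l)/\rho(\zeta_l \mid z)}
{\frac{1}{K+1} \sum_{k=0}^{K} q(z,\psi_k \mid x)/\tau(\psi_k \mid z,x)} .
$$
Then independent copies $R_1,\dots,R_M$ of $R$ satisfy $\E \log \frac1M \sum_{m=1}^M R_m \le \log p(x)$.
\end{theorem}

\begin{proof}
Given $z$, the numerator and denominator are independent. The numerator has mean at most $p(x,z)$. By Lemma~\ref{lem:recip}, the reciprocal of the denominator has mean at most $1/q(z \mid x)$. Averaging over $z \sim q(z \mid x)$ gives $\E R \le p(x)$, and Jensen's inequality gives the claim.
\end{proof}

\end{document}
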